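\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Error Floor of Fully Distributed Dual Decomposition: When Asynchrony and Inexactness Interact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a central coordinator updates all the prices in dual decomposition, subproblem errors of size $\eps$ cost $\mathcal O(\eps)$ in the objective, even under delays. We determine what happens when each constraint has its own clock. For every coupling matrix with local traffic and every recurrent update schedule, the best accuracy that any pricing algorithm can guarantee is either $\Theta(\eps)$ or $\Theta(\sqrt\eps)$. A combinatorial condition decides which. In the second case, a finite-dimensional program gives the leading coefficient within a factor $\sqrt2$. The worst leading term over all coupling matrices is exactly $R\sqrt{2(\rho-1)L\eps}$, where $\rho$ is the fractional covering number of the schedule, $L$ is the dual smoothness constant, and $R$ bounds the initial distance to an optimal price. With asynchrony parameter $k_0$, its largest value is $R\sqrt{2k_0L\eps}$. Adding a leak to the usual iteration attains this order without a common clock. For the unmodified iteration on independent stationary ergodic clocks, an $\mathcal O(\eps)$ guarantee holds if and only if every clock is memoryless. Otherwise the dual gap can grow linearly in time, for every step size.
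\end{abstract}

\begin{IEEEkeywords}
Dual decomposition, distributed optimization, asynchronous algorithm, inexact algorithm, minimax accuracy
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
Dual decomposition coordinates a multi-agent system through prices. Each agent answers the prices by solving a local subproblem, and each shared constraint, called a link, adjusts its price according to the load that it reads. In real systems the answers are inexact and the updates are asynchronous.

Su, Wang, Cao, Jia and Liu \cite{su} asked how these two imperfections interact. For a central coordinator, they bounded the limiting objective error by a multiple of the subproblem tolerance $\eps$ and showed that the averaged constraint violation vanishes. They noted that the fully distributed version, in which the prices are updated locally, follows the same iteration, and they analyzed the coordinator version only.

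The two versions differ in one respect. A coordinator reads all loads from one set of answers, whereas links on different clocks read their loads from different answers. We show that this difference can change the attainable accuracy from $\eps$ to $\sqrt\eps$ for every algorithm, and we determine when it does.

\subsection{Related Works}
\subsubsection{Asynchrony in communication}
The bounded-delay model is that of Bertsekas and Tsitsiklis \cite{bt}. Low and Lapsley \cite{low} proved convergence of dual flow control with a separate clock at each link. Bianchi, Ananduta and Grammatico \cite{bianchi} extended this to general strongly convex problems, and Lin, Shames and Ne\v{s}i\'c \cite{lin} studied block-coordinate dual subgradient methods. These works establish convergence of particular iterations. They do not determine the accuracy attainable under a fixed subproblem tolerance.

\subsubsection{Inexactness in solving subproblems}
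Devolder, Glineur and Nesterov \cite{dgn} and Necoara and Nedelcu \cite{nn} showed that synchronous dual gradient ascent does not accumulate errors and reaches accuracy $\mathcal O(\eps)$. An $\eps$-optimal answer can perturb the dual gradient by order $\sqrt\eps$, so this result relies on the perturbed vector being an $\eps$-supergradient. Su et al. \cite{su} use the same property. Additive estimation and message errors are studied in \cite{mehyar,abey}, and regularized dual iterations with errors in \cite{koshal}. Treating the error as unstructured noise leads to bounds of order $\sqrt\eps$, but does not tell whether that loss is necessary. We know of no earlier lower bound that separates one clock from several.

Our proofs use several classical ideas: indistinguishable instances and central algorithms from information-based complexity \cite{tww}, elementary vectors \cite{rock}, inverse-probability weights \cite{ht}, and the weighted distance of randomized coordinate descent \cite{nest}. The result on memoryless clocks is an analogue of the principle that Poisson arrivals see time averages, and of its converses \cite{wolff,mw}.

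\subsection{Contributions}
\begin{enumerate}
\item \textbf{A dichotomy for each network and schedule.} The optimal accuracy is $\Theta(\eps)$ if every elementary vector of the coupling matrix is supported on a set of links that update together. Otherwise it is $\Theta(\sqrt\eps)$, and we identify the coefficient within a factor $\sqrt2$ (Theorem \ref{thm:main}). The lower bound allows unlimited time, randomization, and free communication among the links.

\item \textbf{The exact worst case.} For each schedule, the worst leading term is $R\sqrt{2(\rho-1)L\eps}$. A distributed iteration with a shared slot counter attains it with an $\mathcal O(1/N)$ transient over $N$ rounds (Theorem \ref{thm:cover}). With no common clock, a leak attains the optimal worst-case order $R\sqrt{k_0L\eps}$ (Theorem \ref{thm:leak}).

\item \textbf{The clocks that the usual iteration tolerates.} Among independent stationary ergodic clocks, memoryless ones give error $\mathcal O(1/k+\eps)$. All others admit linear error accumulation (Theorem \ref{thm:poisson}).
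\end{enumerate}

\subsection{Organization}
Section II recalls dual decomposition. Section III describes the asynchronous and inexact model and defines the error floor. Section IV proves the results. Section V exhibits the effect with rounding errors on a two-link network, and Section VI concludes.

\textit{Notations:} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The projection onto the nonnegative orthant is $[\cdot]^+$. We write $\mathbf e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones. The vector $v_S$ agrees with $v$ on the index set $S$ and is zero elsewhere.

\section{Dual Decomposition in Multi-Agent Systems}

\subsection{Primal Problem}
Finitely many agents $i$ share $m$ links $j$ and solve
\begin{equation}\label{primal}
\min_x\ F(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad x_i\in\cX_i,\ \ Ax\le b,
\end{equation}
where $Ax=\sum_iA_ix_i$ and each $A_i\in\R^{m\times n_i}$ is nonzero.

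\textit{Assumption A1:} Each $\cX_i$ is compact and convex, and $f_i$ is continuous and $1$-strongly convex on $\cX_i$. Some $x\in\cX=\prod_i\cX_i$ satisfies $Ax<b$.

Other strong convexity moduli reduce to $1$ by rescaling $x_i$. We put $L=\|A\|^2$ and write $x^*$ for the solution of \eqref{primal}. An \emph{instance} is a choice of the private data $(f_i,\cX_i)$.

\subsection{Dual Decomposition}
Let $\cL_i(x_i;\lambda)=f_i(x_i)+\ip{A_i^T\lambda}{x_i}$. Denote its minimizer over $\cX_i$ by $x_i(\lambda)$ and its minimum by $D_i(\lambda)$. Put
\[
\cL=\sum_i\cL_i-\ip\lambda b,\qquad D=\sum_iD_i-\ip\lambda b .
\]
It is standard that $D$ is concave and that $\nabla D(\lambda)=Ax(\lambda)-b$ is $L$-Lipschitz. The maximum $D^*=F(x^*)$ over $\lambda\ge0$ is attained, and $x(\lambda^*)=x^*$ at each optimal price $\lambda^*$. We call $D^*-D$ the \emph{gap function}.

\subsection{Basic Properties}
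Define the excess $\Delta_i(x_i;\lambda)=\cL_i(x_i;\lambda)-D_i(\lambda)$ and $\Delta=\sum_i\Delta_i$. The following facts are familiar from inexact oracle analysis \cite{dgn,nn}.

\begin{lemma}\label{lem:basic}
Suppose A1 holds. For $x_i\in\cX_i$ and all $\lambda,\lambda'$,
\begin{align}
\tfrac12\|x_i-x_i(\lambda)\|^2&\le\Delta_i(x_i;\lambda),\label{growth}\\
\sqrt{\Delta_i(x_i;\lambda')}&\le\sqrt{\Delta_i(x_i;\lambda)}+\|A_i^T(\lambda'-\lambda)\|/\sqrt2 .\label{transfer}
\end{align}
Both inequalities also hold with the index $i$ removed.
\end{lemma}

\begin{proof}
Strong convexity gives \eqref{growth}. Let $v=A_i^T(\lambda'-\lambda)$. Adding $\ip v{x_i}$ to \eqref{growth} and minimizing gives $D_i(\lambda')\ge D_i(\lambda)+\ip v{x_i(\lambda)}-\|v\|^2/2$. Hence
\[
\Delta_i(x_i;\lambda')\le\Delta_i(x_i;\lambda)+\ip v{x_i-x_i(\lambda)}+\|v\|^2/2,
\]
and \eqref{growth} yields \eqref{transfer}. For the last claim, regard all agents as one.
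\end{proof}

In particular, for $x\in\cX$,
\begin{equation}\label{merit}
\cL(x;\lambda^*)-D(\lambda)\ge\tfrac12\|x-x^*\|^2+D^*-D(\lambda).
\end{equation}

\section{Asynchronous and Inexact Dual Decomposition}

\subsection{Asynchrony}
In slot $k\ge0$ the prices are $\lambda^k$, and the answers in force are $\tilde x_i^k\in\cX_i$. Let $\nu^k=A\tilde x^k-b$. The links whose clocks tick in slot $k$ form the \emph{tick set} $S_k$. Each $j\in S_k$ reads $\nu_j^k$.

\textit{Assumption A2:} For an integer $k_0\ge0$:
\begin{enumerate}
\item any $k_0+1$ consecutive tick sets cover all links;
\item each $\tilde x_i^k$ answers a price $\lambda^{k-d_i(k)}$ with $0\le d_i(k)\le k_0$, where $\lambda^k=\lambda^0$ for $k<0$.
\end{enumerate}

Let $\cS$ be the family of all tick sets. The schedule is \emph{recurrent} if each member of $\cS$ occurs infinitely often, as in any periodic schedule. The model of \cite{su}, with its two delays merged, is the case in which every nonempty tick set contains all links.

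\subsection{Inexactness}
Fix shares $\theta_i>0$ with $\sum_i\theta_i=1$. We call $x\in\cX$ an \emph{$\eps$-answer} to $\lambda$ if $\Delta_i(x_i;\lambda)\le\theta_i\eps$ for every $i$.

\textit{Assumption A3:} $\Delta_i(\tilde x_i^k;\lambda^{k-d_i(k)})\le\theta_i\eps$ for all $i$ and $k$.

The answers are otherwise arbitrary. In particular, two solves at the same price may return different points.

Write $\sigma^k=\lambda^{k+1}-\lambda^k$, $\Delta^k=\Delta(\tilde x^k;\lambda^k)$ and $w^k=\nu^k-\nabla D(\lambda^k)$.

\begin{lemma}\label{lem:stale}
Suppose A1, A2(2) and A3 hold. Then
\[
\|w^k\|^2\le2L\Delta^k,\qquad \Delta^k\le2\eps+k_0L\sum_{l=k-k_0}^{k-1}\|\sigma^l\|^2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{growth}. By \eqref{transfer} and the Cauchy--Schwarz inequality, $\Delta_i(\tilde x_i^k;\lambda^k)\le2\theta_i\eps+k_0\sum_l\|A_i^T\sigma^l\|^2$. Sum over $i$.
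\end{proof}

\subsection{Algorithms and the Error Floor}
Algorithm \ref{alg:free} with $\mu=0$ is the usual fully distributed iteration.

\begin{algorithm}[t]
\caption{Free-Running Dual Decomposition}\label{alg:free}
\textbf{Input:} Initial price $\lambda^0\ge0$, step size $\alpha>0$, leak $\mu\ge0$.

\textbf{S1 (Answers):} The agents hold answers $\tilde x^k$ as in A3.

\textbf{S2 (Prices):} Each link $j\in S_k$ sets
\[
\lambda_j^{k+1}=\big[\lambda_j^k+\alpha\big(\nu_j^k-\mu(\lambda_j^k-\lambda_j^0)\big)\big]^+ .
\]
The other prices stay fixed. Go to S1 with slot $k+1$.
\end{algorithm}

Our lower bounds cover a much larger class. Fix $\lambda^0\ge0$ and $R>0$. We consider instances that satisfy A1 and have an optimal price $\lambda^*$ in
\[
\Lambda=\{\lambda\ge0:\|\lambda-\lambda^0\|\le R\}.
\]
A \emph{pricing algorithm} knows $A$, $b$, $\Lambda$, $k_0$, the tolerances and the whole schedule, but not the instance. In each slot it posts any nonnegative prices, which may depend on all earlier readings of all links and on internal randomness. After a finite number of slots, chosen in advance, it outputs $\hat\lambda\ge0$. The \emph{error floor} is
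\[
\cE(\eps)=\inf_{\text{algorithms}}\ \sup_{\text{instances, answers}}\ \E\big[D^*-D(\hat\lambda)\big].
\]
The infimum includes all running times. To characterize $\cE$ for an individual network we use one more assumption.

\textit{Assumption A4:} For each link $j$ there is an agent with $n_i=1$ whose column $A_i$ is a multiple of $\mathbf e_j$. Also, $\lambda^0\ge R\mathbf 1$.

The first part is the local traffic condition of bandwidth sharing \cite{kang}. It implies that $A$ has full row rank. The second part says that $\Lambda$ is a full ball. It affects only constants, because every $\Lambda$ contains a ball of radius $R/(2\sqrt m)$.

\section{Main Result}

\subsection{The Interaction Coefficient}
Consider the following program in $u,z\in\R^m$ and primal vectors $(\xi^S)_{S\in\cS}$:
\begin{equation}\label{omega}
\begin{aligned}
\Omega=\max\ &\ip uz\\
\text{s.t.}\ &\|u\|=1,\quad (A\xi^S)_S=z_S\quad\forall S,\\
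&\|\xi_i^S\|^2\le2\theta_i,\quad\ip{A_i^Tu}{\xi_i^S}=0\quad\forall i,S .
\end{aligned}
\end{equation}
Since $\cS$ covers all links, the feasible set is compact, and $\Omega\ge0$. The errors $\xi^S$ leave the true load in direction $u$ unchanged. Yet on each tick set they look like the same shift $z$ of the load.

For $u\in\R^m$ define the subspace
\[
V(u)=\{v:A_i^Tv\in\R A_i^Tu\ \text{for all }i\}.
\]
It contains $u$, and
\begin{equation}\label{perp}
V(u)^\perp=\{A\xi:\ip{A_i^Tu}{\xi_i}=0\ \text{for all }i\}.
\end{equation}
We call $u\ne0$ \emph{elementary} if $V(u)=\R u$. When all agents are scalar, the elementary vectors are the normals of the hyperplanes spanned by columns of $A$. We call the schedule \emph{coherent} for $A$ if the support of every elementary vector lies in some tick set.

\begin{lemma}\label{lem:coherent}
Suppose A2 and A4 hold.
\begin{enumerate}
\item[a)] If the schedule is not coherent, then $\Omega>0$.
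\item[b)] If it is coherent, each $u$ can be written as $\sum_{S}u^S$, with $u^S$ supported in $S$ and $A_i^Tu^S=\pi_{iS}A_i^Tu$. Here $\pi_{iS}\ge0$ and $\sum_S\pi_{iS}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Let $u$ be an elementary unit vector supported in no tick set. For each $S$ pick $j\notin S$ with $u_j\ne0$. The vector $u-\mathbf e_j/u_j$ agrees with $u$ on $S$ and lies in $u^\perp=V(u)^\perp$. By \eqref{perp} it equals $A\xi^S$ for some $\xi^S$ satisfying the orthogonality constraints. For small $t>0$, the point $(u,tu,(t\xi^S)_S)$ is feasible in \eqref{omega} and has value $t$.

b) The cone $C=\{v:A_i^Tv\in\R_+A_i^Tu\ \forall i\}$ is polyhedral, and it is pointed because $A^T$ is injective. So $u\in C$ is a sum of vectors on extreme rays of $C$. If $v$ spans such a ray and $v'\in V(v)$, then $v\pm tv'\in C$ for small $t$, which forces $v'\in\R v$. Thus $v$ is elementary and is supported in a tick set. Group the summands by tick set to obtain $u^S\in C$. If $A_i^Tu\ne0$, the coefficients $\pi_{iS}$ sum to one. Otherwise any probability vector can be used.
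\end{proof}

\subsection{Lower Bounds for All Algorithms}

\begin{lemma}\label{lem:lower}
Suppose A1--A4 hold. For all sufficiently small $\eps>0$,
\[
\cE(\eps)\ge\max\{\eps,\ R\Omega\sqrt\eps-C\eps\},
\]
where $C$ depends only on $(A_i)$, $(\theta_i)$ and $\cS$.
\end{lemma}

\begin{proof}
Since $A$ is onto, we may translate $x$ so that $b=0$. For each bound we construct two instances that give identical readings, with no delay. We first take $\cX_i=\R^{n_i}$ and restore compactness at the end.

\emph{Step 1: A primal shift.} Let $(u,z,(\xi^S))$ solve \eqref{omega}, and put $a_i=A_i^Tu$. Replacing $u$ by any unit vector $v\in V(u)$ preserves feasibility. Hence $\ip vz\le\Omega$, with equality at $v=u$. The projection of $z$ onto $V(u)$ is therefore $\Omega u$. By \eqref{perp}, $z-\Omega u=A\zeta'$ with $\ip{a_i}{\zeta_i'}=0$ for all $i$.

Using only the local agents of A4, write $\Omega u=A\zeta''$. The local agent of link $j$ has $\ip{a_i}{\zeta_i''}=\Omega u_j^2\ge0$. So $\zeta'+\zeta''$ is feasible for
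\[
\min\ \tfrac12\|\zeta\|^2\quad\text{s.t.}\quad A\zeta=z,\quad\ip{a_i}{\zeta_i}\ge0\ \ \forall i.
\]
Let $\zeta$ be the solution. The KKT conditions give $y\in\R^m$ and $\gamma_i\ge0$ with
\begin{equation}\label{kkt}
\zeta_i=A_i^Ty+\gamma_ia_i,\qquad\gamma_i\ip{a_i}{\zeta_i}=0 .
\end{equation}

\emph{Step 2: The instances.} Put $r=R-\sqrt\eps\|y\|$. Take $\eps$ so small that $r>\sqrt\eps\max_i\gamma_i$. Define
\begin{align*}
f_i^\circ(x_i)&=\tfrac12\|x_i\|^2+r|\ip{a_i}{x_i}|-\ip{A_i^T\lambda^0}{x_i},\\
f_i^\pm(x_i)&=f_i^\circ(x_i\mp\sqrt\eps\zeta_i).
\end{align*}
The exact answers and dual functions satisfy
\[
x^\pm(\lambda)=x^\circ(\lambda)\pm\sqrt\eps\zeta,\qquad D^\pm(\lambda)=D^\circ(\lambda)\pm\sqrt\eps\ip\lambda z .
\]
Let $\lambda^\pm=\lambda^0\pm(ru+\sqrt\eps y)$, which lie in $\Lambda$. By \eqref{kkt},
\[
A_i^T(\lambda^+-\lambda^0)=\sqrt\eps\zeta_i+(r-\sqrt\eps\gamma_i)a_i .
\]
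This is a subgradient of the even function $\frac12\|\cdot\|^2+r|\ip{a_i}{\cdot}|$ at $\sqrt\eps\zeta_i$. Hence $x^\circ(\lambda^\pm)=\mp\sqrt\eps\zeta$ and $\nabla D^\pm(\lambda^\pm)=0$. So $\lambda^\pm$ is optimal for the instance with the same sign.

We have $D^\circ\le0$ everywhere and $D^\circ(\lambda^0\pm ru)=0$. At any $\lambda$, the sum of the two gap functions is thus at least
\begin{equation}\label{sumgap}
D^+(\lambda^0+ru)+D^-(\lambda^0-ru)-2D^\circ(\lambda)\ge2r\Omega\sqrt\eps .
\end{equation}

\emph{Step 3: The answers.} In slot $k$ the agents return
\begin{equation}\label{answers}
\tilde x^{k,\pm}=x^\circ(\lambda^k)\pm\sqrt\eps\,(\zeta-\xi^{S_k}).
\end{equation}
Agent $i$ deviates from its exact answer by $\mp\sqrt\eps\xi_i^{S_k}\in a_i^\perp$. Along $a_i^\perp$ its Lagrangian is quadratic with unit Hessian, so its excess is $\eps\|\xi_i^{S_k}\|^2/2\le\theta_i\eps$. Since $(z-A\xi^S)_S=0$, the readings equal $(Ax^\circ(\lambda^k))_{S_k}$ in both instances. The output has the same distribution in both. By \eqref{sumgap}, one of the expected gaps is at least $R\Omega\sqrt\eps-\Omega\|y\|\eps$.

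\emph{Step 4: The bound $\eps$.} Choose a unit vector $v$ with all $A_i^Tv\ne0$. Put $c_i=R^2\|A_i^Tv\|^2/(2\theta_i\eps)$, which exceeds $1$ for small $\eps$. Use the costs
\[
\tfrac{c_i}2\|x_i\|^2-\ip{A_i^T(\lambda^0\pm Rv)}{x_i},
\]
whose optimal prices are $\lambda^0\pm Rv$. The answer $-A_i^T(\lambda-\lambda^0)/c_i$ has excess $\theta_i\eps$ in both instances. The gap functions are $\sum_i\|A_i^T(\lambda-\lambda^0\mp Rv)\|^2/(2c_i)$, and their average is at least $\eps$.

\emph{Step 5: Compactness.} The algorithm posts finitely many prices. With probability arbitrarily close to one, these prices and the output lie in a fixed bounded set containing $\Lambda$. Take each $\cX_i$ to be a ball about the origin that contains all exact and reported answers to prices in that set. On this event the run and the gaps are unchanged. Strict feasibility holds because $A$ is onto. Let the probability tend to one.
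\end{proof}

\subsection{Characterization of the Error Floor}
Call two instances \emph{$\eps$-confusable} if, for every $\lambda\in\Lambda$ and $S\in\cS$, they have $\eps$-answers to $\lambda$ whose loads agree on $S$. We show that such instances cannot disagree by much about which prices are good.

\begin{lemma}\label{lem:pair}
Suppose A1, A2 and A4 hold. Let two $\eps$-confusable instances have gap functions $g,h$ and optimal prices $\lambda_g,\lambda_h\in\Lambda$.
\begin{enumerate}
\item[a)] As $\eps\to0$, uniformly over all such pairs,
\[
g(\lambda_h)+h(\lambda_g)\le\big(2\Omega\|\lambda_g-\lambda_h\|+o(1)\big)\sqrt\eps .
\]
\item[b)] If the schedule is coherent, then for $0\le t<1$,
\[
g\big(\lambda_g+t(\lambda_h-\lambda_g)\big)\le\eps/(1-t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tilde x$ is an $\eps$-answer to $\lambda$, then for every $\lambda'$,
\begin{equation}\label{super}
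D_i(\lambda')\le D_i(\lambda)+\theta_i\eps+\ip{A_i^T(\lambda'-\lambda)}{\tilde x_i}.
\end{equation}

a) Let $\ell=\|\lambda_h-\lambda_g\|$, which we may assume lies in $(0,2R]$. Put $u=(\lambda_h-\lambda_g)/\ell$ and $\lambda_t=\lambda_g+tu$, and view $g,h$ as functions of $t\in[0,\ell]$. By convexity, $g'\ge0\ge h'$. Also
\begin{equation}\label{integral}
g(\lambda_h)+h(\lambda_g)=\int_0^\ell(g'-h')\,dt .
\end{equation}
Fix $t$. For each $S$, let $d^{S,g}$ and $d^{S,h}$ be the deviations of the two matching answers from the respective exact answers to $\lambda_t$. Define
\[
z=\frac{\nabla g(\lambda_t)-\nabla h(\lambda_t)}{2\sqrt\eps},\qquad\xi^S=\frac{d^{S,g}-d^{S,h}}{2\sqrt\eps}.
\]
Agreement of the loads gives $(A\xi^S)_S=z_S$, and \eqref{growth} gives $\|\xi_i^S\|^2\le2\theta_i$. So all constraints of \eqref{omega} hold except possibly orthogonality. In particular $|z_j|\le\sqrt{2L}$ for each $j$, and
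\[
g'-h'=2\sqrt\eps\ip uz\le M:=2\sqrt{2mL\eps}.
\]

We show that orthogonality nearly holds for most $t$. The function $\psi=g'+h'$ is nondecreasing and $|\psi|\le M$. Put $s=\eps^{1/4}$. Call $t$ \emph{good} if $s\le t\le\ell-s$ and $\psi(t+s)-\psi(t-s)\le\eps^{5/8}$. When $\ell>2s$,
\[
\int_s^{\ell-s}\big(\psi(t+s)-\psi(t-s)\big)dt\le4sM .
\]
By Markov's inequality, the points of $[0,\ell]$ that are not good have measure $\mathcal O(\eps^{1/8})$.

In the first instance, let $\phi_i(t)=-D_i(\lambda_t)$. This function is convex and $\phi_i'(t)=-\ip{A_i^Tu}{x_i(\lambda_t)}$. Taking $\lambda'=\lambda_{t\pm s}$ in \eqref{super} gives
\[
\phi_i'(t-s)-\eps/s\le-\ip{A_i^Tu}{\tilde x_i}\le\phi_i'(t+s)+\eps/s .
\]
The increments of $\phi_i'$ are at most those of $\psi$. Hence at a good point $|\ip{A_i^Tu}{d_i^{S,g}}|\le\eps^{5/8}+\eps^{3/4}$. The same holds for $h$. For $\eps\le1$ we obtain $|\ip{A_i^Tu}{\xi_i^S}|\le2\eps^{1/8}$.

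By compactness, relaxing orthogonality in \eqref{omega} by $2\eps^{1/8}$ raises the maximum by $o(1)$. So $g'-h'\le2(\Omega+o(1))\sqrt\eps$ at good points, and $g'-h'\le M$ elsewhere. Insert these bounds in \eqref{integral}.

b) Now let $u=\lambda_h-\lambda_g$ and $\lambda_t=\lambda_g+tu$. Decompose $u$ as in Lemma \ref{lem:coherent}b). Let $\tilde x^S$ be the matching answers to $\lambda_t$ in either instance. By convexity, $\bar x_i=\sum_S\pi_{iS}\tilde x_i^S$ defines an $\eps$-answer to $\lambda_t$. The number
\[
\omega=\ip u{b-A\bar x}=\sum_S\ip{u^S}{b-A\tilde x^S}
\]
is the same in both instances, since $u^S$ is supported in $S$. Sum \eqref{super} over $i$, with $\lambda'=\lambda_g$ in the first instance and $\lambda'=\lambda_h$ in the second. This gives
\[
g(\lambda_t)\le\eps+t\omega,\qquad0\le h(\lambda_t)\le\eps-(1-t)\omega .
\]
Eliminating $\omega$ proves the claim.
\end{proof}

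\begin{theorem}\label{thm:main}
Suppose A1--A4 hold and the schedule is recurrent.
\begin{enumerate}
\item[a)] If the schedule is coherent for $A$, then for all sufficiently small $\eps>0$,
\[
\eps\le\cE(\eps)\le(m+1)\eps .
\]
\item[b)] Otherwise $\Omega>0$ and, as $\eps\to0$,
\[
R\Omega\sqrt\eps-\mathcal O(\eps)\le\cE(\eps)\le\big(\sqrt2+o(1)\big)R\Omega\sqrt\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:coherent} and \ref{lem:lower} give the lower bounds. For the upper bounds, fix $\eps'>\eps$. By \eqref{transfer}, there is a finite net in $\Lambda$ with the following property. For each $\lambda\in\Lambda$, every $\eps$-answer to a nearest net point is an $\eps'$-answer to $\lambda$.

The algorithm posts each net point in turn. It waits $k_0$ slots and then holds the price until it has one reading from every $S\in\cS$. Let $\mathcal G$ consist of the gap functions of all instances consistent with this record. It contains the true one, and any two of its instances are $\eps'$-confusable. The algorithm outputs a minimizer of $\sup_{g\in\mathcal G}g$ over $\Lambda$.

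a) Take $g_0,\dots,g_m\in\mathcal G$, with optimal prices $\lambda_0,\dots,\lambda_m\in\Lambda$. For each $l$, the centroid of these prices is the average over $l'\ne l$ of
\[
\lambda_l+\tfrac m{m+1}(\lambda_{l'}-\lambda_l).
\]
By Lemma \ref{lem:pair}b), every $g_l$ is at most $(m+1)\eps'$ at the centroid. So any $m+1$ of the compact convex sets $\{\lambda\in\Lambda:g(\lambda)\le(m+1)\eps'\}$ intersect. By Helly's theorem they all intersect. Let $\eps'\downarrow\eps$.

b) Take finitely many $g_l\in\mathcal G$, with optimal prices $\lambda_l\in\Lambda$. The minimax theorem gives a probability vector $q$ with $\min_\Lambda\max_lg_l=\min_\Lambda\sum_lq_lg_l$. Evaluate the latter sum at $\sum_lq_l\lambda_l$. Convexity and Lemma \ref{lem:pair}a) yield
\begin{align*}
\min_\Lambda\max_lg_l&\le\tfrac12\sum_{l,l'}q_lq_{l'}\big(g_l(\lambda_{l'})+g_{l'}(\lambda_l)\big)\\
&\le\Big(\Omega\sum_{l,l'}q_lq_{l'}\|\lambda_l-\lambda_{l'}\|+o(1)\Big)\sqrt{\eps'} .
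\end{align*}
Moreover,
\[
\sum_{l,l'}q_lq_{l'}\|\lambda_l-\lambda_{l'}\|^2\le2\sum_lq_l\|\lambda_l-\lambda^0\|^2\le2R^2 .
\]
The minimum is therefore at most $(\sqrt2R\Omega+o(1))\sqrt{\eps'}$, uniformly over finite subfamilies. Compactness of $\Lambda$ extends this to $\mathcal G$. Take $\eps'=\eps+\eps^2$.
\end{proof}

\begin{remark}
\textit{(Topology)} Let every link carry a local flow. If the only other flow crosses all $m$ links, the elementary vectors are the multiples of $\mathbf e_j$ and $\mathbf e_j-\mathbf e_l$. The floor is then $\Theta(\eps)$ exactly when each pair of links sometimes ticks together. If instead the links form a chain with one flow on each adjacent pair, then $(1,-1,1,\dots)$ is elementary. All $m$ links must then tick together, although no agent uses more than two.
\end{remark}

\begin{remark}
\textit{(Feasibility)} Let $\bar x^\pm$ be averages of the answers \eqref{answers} with the same weights. Then $\ip u{A\bar x^+-A\bar x^-}=2\Omega\sqrt\eps$. In one of the two instances $\|A\bar x-b\|\ge\Omega\sqrt\eps$, although $Ax^*=b$ in both. Thus every averaging rule violates or wastes capacity at order $\sqrt\eps$.
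\end{remark}

\begin{remark}
\textit{(Scope)} The lower bound concerns agents that respond to prices and links that read loads. It can be avoided by making the agents hold an answer until all links have read it, which amounts to synchronizing the links.
\end{remark}

\subsection{The Worst Network for a Given Schedule}
The algorithm in Theorem \ref{thm:main} is exhaustive and centralized. A simple iteration attains the exact worst case. Define the \emph{fractional covering number}
\[
\rho=\min\Big\{\sum_{S\in\cS}t_S:\ t\ge0,\ \sum_{S\ni j}t_S\ge1\ \ \forall j\Big\}.
\]
For an optimal $t$, put $\pi_S=t_S/\rho$ and $p_j=\sum_{S\ni j}\pi_S\ge1/\rho$. Let
\[
\delta=\sqrt{2(\rho-1)L\eps}.
\]

\begin{algorithm}[t]
\caption{Dual Decomposition with a Fractional Cover}\label{alg:cover}
\textbf{Input:} $\lambda^{(0)}=\lambda^0$, step size $0<\alpha<1/L$, leak $\mu=\delta/R$.

\textbf{S1 (Readings):} In round $n$, post $\lambda^{(n)}$ and wait $k_0$ slots. Then use one occurrence of each $S$ with $\pi_S>0$. Let $\tilde x^S$ be the answer in force there, and $\nu^S=A\tilde x^S-b$.

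\textbf{S2 (Prices):} Each link $j$ computes
\[
\hat\nu_j=\frac1{p_j}\sum_{S\ni j}\pi_S\nu_j^S,\quad
\lambda_j^{(n+1)}=\frac{[\lambda_j^{(n)}+\alpha\hat\nu_j+\alpha\mu\lambda_j^0]^+}{1+\alpha\mu}.
\]
\textbf{Output:} The averages $\bar x$ of $x^{(n)}=\sum_S\pi_S\tilde x^S$ and $\bar\lambda$ of $\lambda^{(n+1)}$, over $0\le n<N$.
\end{algorithm}

\begin{theorem}\label{thm:cover}
Suppose A1--A3 hold and the schedule is recurrent.
\begin{enumerate}
\item[a)] Algorithm \ref{alg:cover} satisfies
\[
\cL(\bar x;\lambda^*)-D(\bar\lambda)\le R\delta+\frac\eps{1-\alpha L}+\frac{R^2}{2\alpha N}.
\]
Hence $\cE(\eps)\le R\sqrt{2(\rho-1)L\eps}+\eps$.
\item[b)] Let $\lambda^0\ge R\mathbf 1$. For every $L>0$ and $\kappa\in(0,1)$, there are shares and a matrix satisfying A4 with $\|A\|^2=L$ such that
\[
\liminf_{\eps\to0}\ \cE(\eps)/\sqrt\eps\ge(1-\kappa)R\sqrt{2(\rho-1)L}.
\]
\end{enumerate}
\end{theorem}

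\begin{proof}
a) Fix a round. Let $w^S=\nu^S-\nabla D(\lambda^{(n)})$, so $\|w^S\|^2\le2L\eps$. Put $\bar\nu=Ax^{(n)}-b$ and $\beta_j^S=1_{\{j\in S\}}/p_j-1$. Under $\pi$, the variable $\beta_j^S$ has mean zero and variance $1/p_j-1\le\rho-1$. For each unit vector $v$, the Cauchy--Schwarz inequality gives
\[
\ip{\hat\nu-\bar\nu}v=\sum_S\pi_S\sum_j\beta_j^Sv_jw_j^S\le\sqrt{\rho-1}\sqrt{2L\eps}.
\]
Thus $\|\hat\nu-\bar\nu\|\le\delta$.

Write $\lambda'=\lambda^{(n+1)}$, $\sigma=\lambda'-\lambda^{(n)}$ and $r_n=\|\lambda^{(n)}-\lambda^*\|$. The point $\lambda'$ maximizes
\[
\ip{\hat\nu}\lambda-\tfrac\mu2\|\lambda-\lambda^0\|^2-\tfrac1{2\alpha}\|\lambda-\lambda^{(n)}\|^2
\]
over $\lambda\ge0$. Compare it with $\lambda^*$ by strong concavity, and replace $\hat\nu$ by $\bar\nu$:
\begin{align*}
\ip{\bar\nu}{\lambda^*-\lambda'}\le{}&\delta r_{n+1}+\tfrac\mu2(R^2-r_{n+1}^2)\\
&+\tfrac1{2\alpha}\big(r_n^2-r_{n+1}^2-\|\sigma\|^2\big).
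\end{align*}
Since $\mu=\delta/R$, the first line on the right is at most $R\delta$. The left side equals $\cL(x^{(n)};\lambda^*)-D(\lambda')-\Delta(x^{(n)};\lambda')$. As $x^{(n)}$ is an $\eps$-answer to $\lambda^{(n)}$, \eqref{transfer} gives
\[
\Delta(x^{(n)};\lambda')\le\big(\sqrt\eps+\sqrt{L/2}\,\|\sigma\|\big)^2\le\frac\eps{1-\alpha L}+\frac{\|\sigma\|^2}{2\alpha}.
\]
Sum over $n$ and apply Jensen's inequality. For the bound on $\cE$, use \eqref{merit}, let $N\to\infty$, and then let $\alpha\to0$.

b) We may assume $\rho>1$. Linear programming duality gives $y\ge0$ with $\sum_jy_j=\rho$ and $\sum_{j\in S}y_j\le1$ for every $S$. Put $u_j=\sqrt{y_j/\rho}$ and $q_S=\|u_S\|^2\le1/\rho$. The vector
\[
v^S=u_S-\frac{q_S}{1-q_S}(u-u_S)
\]
is orthogonal to $u$ and agrees with $u$ on $S$. Also $\|v^S\|^2=q_S/(1-q_S)\le1/(\rho-1)$.

Let agent $0$ have $A_0=\sqrt{(1-\kappa)L}\,I$ and share $1-\kappa$. Add $m$ local agents with columns $\sqrt{\kappa L}\,\mathbf e_j$ and shares $\kappa/m$. Take
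\[
\xi_0^S=\sqrt{2(1-\kappa)(\rho-1)}\,v^S,\quad z=(1-\kappa)\sqrt{2(\rho-1)L}\,u,
\]
and $\xi_i^S=0$ for $i\ne0$. This point is feasible in \eqref{omega}. Apply Lemma \ref{lem:lower}.
\end{proof}

\begin{corollary}\label{cor:k0}
Over all $m$, $\lambda^0$, shares, matrices with $\|A\|^2\le L$, and recurrent schedules satisfying A2,
\[
\sup\ \limsup_{\eps\to0}\ \cE(\eps)/\sqrt\eps=R\sqrt{2k_0L}.
\]
\end{corollary}

\begin{proof}
Any $k_0+1$ consecutive tick sets form a cover, so $\rho\le k_0+1$. Equality holds when $k_0+1$ links tick in turn. Apply Theorem \ref{thm:cover}.
\end{proof}

\begin{remark}
\textit{(Interaction)} The term $R\sqrt{2k_0L\eps}$ vanishes if either $k_0$ or $\eps$ does. It is absent in the model of \cite{su}, where $\rho=1$. To attain it, the links need only a common slot counter. The proof of Theorem \ref{thm:cover}a) applies to equal weights on any $k_0+1$ consecutive slots, with $k_0+1$ in place of $\rho$. Each link then just averages its readings.
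\end{remark}

\subsection{Convergence of the Free-Running Algorithm}
Algorithm \ref{alg:free} needs neither a slot counter nor waiting. Let $G_0=D^*-D(\lambda^0)$ and $B=k_0+1$.

\begin{theorem}\label{thm:leak}
Suppose A1--A3 hold, $0<\mu\le L$ and $\alpha\le1/(8BL)$. Then Algorithm \ref{alg:free} satisfies
\[
D^*-D(\lambda^{nB})\le\frac{G_0}{(1+\alpha\mu/8)^n}+\frac{40BL\eps}\mu+\frac{\mu R^2}2 .
\]
If $\mu=9\sqrt{BL\eps}/R\le L$, the last two terms sum to at most $9R\sqrt{BL\eps}$. For $k_0\ge1$, this is within an absolute constant of Corollary \ref{cor:k0}.
\end{theorem}

\begin{proof}
Let $\Phi$ be $-D+\frac\mu2\|\cdot-\lambda^0\|^2$ minus its minimum over $\lambda\ge0$. It is $\mu$-strongly convex with a $2L$-Lipschitz gradient. Also $\Phi(\lambda^0)\le G_0$ and $D^*-D\le\Phi+\mu R^2/2$.

The projection step gives $\ip{w^k-\nabla\Phi(\lambda^k)}{\sigma^k}\ge\|\sigma^k\|^2/\alpha$. By smoothness and Young's inequality,
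\begin{equation}\label{descent}
\Phi(\lambda^{k+1})-\Phi(\lambda^k)\le-\|\sigma^k\|^2/(2\alpha)+\alpha\|w^k\|^2 .
\end{equation}
Let $Q_n$ and $H_n$ be the sums of $\|\sigma^k\|^2$ and $\|w^k\|^2$ over the frame $nB\le k<(n+1)B$, with $Q_{-1}=0$. Put $\Phi_n=\Phi(\lambda^{nB})$. Lemma \ref{lem:stale} gives
\begin{equation}\label{H}
H_n\le4BL\eps+(Q_{n-1}+Q_n)/(32\alpha^2).
\end{equation}

Let $y=\lambda^{(n+1)B}$, and let $k_j$ be the last tick of link $j$ in the frame. Define
\[
v_j=\partial_j\Phi(y)-\partial_j\Phi(\lambda^{k_j})+w_j^{k_j}-\sigma_j^{k_j}/\alpha .
\]
Since $y_j=\lambda_j^{k_j+1}$, the vector $v-\nabla\Phi(y)$ is normal to the orthant at $y$. Strong convexity therefore gives
\[
2\mu\Phi_{n+1}\le\|v\|^2\le3\big(4L^2B^2Q_n+H_n+Q_n/\alpha^2\big).
\]
Hence $\alpha\mu\Phi_{n+1}/8\le(Q_n/\alpha+\alpha H_n)/4$. Add this to the sum of \eqref{descent} over the frame and use \eqref{H}:
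\[
\Big(1+\frac{\alpha\mu}8\Big)\Phi_{n+1}+\frac{27Q_n}{128\alpha}\le\Phi_n+\frac{5Q_{n-1}}{128\alpha}+5\alpha BL\eps .
\]
So $U_n=\Phi_n+Q_{n-1}/(16\alpha)$ satisfies $(1+\alpha\mu/8)U_{n+1}\le U_n+5\alpha BL\eps$. Iterating proves the theorem.
\end{proof}

Finally we consider $\mu=0$ with random clocks. Let $\iota_j^k=1_{\{j\in S_k\}}$. In place of A2(1), assume that the processes $(\iota_j^k)_k$ are independent of each other, stationary and ergodic, with means $p_j\ge p>0$. The answer $\tilde x^k$ may depend only on ticks before slot $k$. A clock is \emph{memoryless} if its $\iota_j^k$ are i.i.d., which is the slotted form of a Poisson clock.

\begin{theorem}\label{thm:poisson}
Suppose A1, A2(2) and A3 hold, $m\ge2$, and Algorithm \ref{alg:free} runs with $\mu=0$ on such clocks.
\begin{enumerate}
\item[a)] If all clocks are memoryless and $4\alpha L\le\min\{p,1/B\}$, then the averages $\bar x,\bar\lambda$ over the first $K$ slots satisfy
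\[
\E\big[\cL(\bar x;\lambda^*)-D(\bar\lambda)\big]\le6\eps+C_0/K,
\]
where $C_0=R^2/(2\alpha p)+(2/p+2k_0)G_0$.
\item[b)] If some clock is not memoryless, then for each $\alpha>0$ there is $c>0$ with the following property. For every $\eps>0$, some quadratic instance with $L=2$ and $\lambda^0=\lambda^*=0$ has undelayed answers for which
\[
\liminf_{k\to\infty}\ \E[D^*-D(\lambda^k)]/k\ge c\,\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) Put $W_k=\ip{\nu^k}{\sigma^k}\ge\|\sigma^k\|^2/\alpha$. Smoothness, Young's inequality and Lemma \ref{lem:stale} give
\[
D(\lambda^{k+1})-D(\lambda^k)\ge W_k/2-2\alpha L\Delta^k .
\]
Sum this and the second bound of Lemma \ref{lem:stale} over $k<K$:
\begin{align*}
\textstyle\sum W_k&\le\textstyle2G_0+4\alpha L\sum\Delta^k,\\
\textstyle\sum\Delta^k&\le\textstyle2K\eps+k_0^2\alpha L\sum W_k .
\end{align*}
Since $k_0\alpha L\le1/4$, these imply $\sum\Delta^k\le3K\eps+k_0G_0$.

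Let $s=[\lambda^k+\alpha\nu^k]^+-\lambda^k$, so that $\sigma_j^k=\iota_j^ks_j$. Put $U_k=\sum_j(\lambda_j^k-\lambda_j^*)^2/(2\alpha p_j)$. Write $\E_k$ for expectation given the ticks before slot $k$. Memorylessness and the projection inequality give
\[
\E_kU_{k+1}-U_k=\frac{2\ip s{\lambda^k-\lambda^*}+\|s\|^2}{2\alpha}\le\ip{\nu^k}{\lambda^k+s-\lambda^*}.
\]
Each $\nu_j^ks_j$ is nonnegative, so $\ip{\nu^k}s\le\E_kW_k/p$. Also
\[
\ip{\nu^k}{\lambda^k-\lambda^*}=\Delta^k-\big(\cL(\tilde x^k;\lambda^*)-D(\lambda^k)\big).
\]
Summing and using $4\alpha L\le p$, we obtain
\[
\E\sum\big(\cL(\tilde x^k;\lambda^*)-D(\lambda^k)\big)\le U_0+\frac{2G_0}p+2\E\sum\Delta^k .
\]
The bound on $\sum\Delta^k$ and Jensen's inequality prove a).

b) Suppose clock $1$ is not memoryless. For some $N$, there is an event determined by its previous $N$ slots on which it ticks with probability greater than $p_1$. Let $\varphi^k$ be the indicator of this event at slot $k$, and put $\beta^k=\iota_1^k/p_1-\iota_2^k/p_2$. By independence of the clocks, $\chi=\E[\varphi^k\beta^k]\in(0,1]$. By the ergodic theorem, there is $T\ge N$ with $\E|\sum_{k=0}^{T-1}\beta^k|\le\chi T/4$. Set
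\[
a=\frac{\sqrt{2\eps}}{2+6\alpha T},\qquad\gamma=\frac{a\chi}8 .
\]
A single agent has $f(x)=x^2/2$ on $[-\sqrt{2\eps},\sqrt{2\eps}]$. Links $1$ and $2$ impose $x\le\gamma$ and $-x\le\gamma$, and all other links impose $0\le1$. Then $\lambda^*=0$, and the gap is at least $\gamma(\lambda_1+\lambda_2)$.

Divide time into blocks of $T$ slots. In the first block the agent answers $0$. In each later block it answers $a(\varphi^k+\tau)$, where $\tau=-2$ if $\lambda_1>\lambda_2$ at the start of the block, and $\tau=1$ otherwise.

During the block, $\lambda_1-\lambda_2$ is nonincreasing in the first case and nondecreasing in the second. It changes by at most $6\alpha a$ per slot. By induction, $|\lambda_1-\lambda_2|\le6\alpha aT$ at all times. The exact answer is $\lambda_2-\lambda_1$, so the error is at most $\sqrt{2\eps}$ and A3 holds.

Let $Y=\lambda_1/p_1+\lambda_2/p_2$. Projection can only raise a price, so
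\[
Y^{k+1}-Y^k\ge\alpha\big(\beta^k\tilde x^k-\gamma(\iota_1^k/p_1+\iota_2^k/p_2)\big).
\]
Over each later block, $\E Y$ therefore increases by at least
\[
\alpha\big(a\chi T-2a\chi T/4-2\gamma T\big)=\alpha a\chi T/4 .
\]
The gap is at least $\gamma pY$, and $Y$ has bounded increments. The lower limit is thus at least $\alpha pa^2\chi^2/32$, which is a positive multiple of $\eps$.
\end{proof}

\section{Illustrative Example}
A fixed rounding rule is enough to produce the $\sqrt\eps$ loss in the usual iteration. Consider two links of capacity $2$. Flow $0$ crosses both, and flow $j\in\{1,2\}$ crosses link $j$ only. Let $1/\eta\ge3$ be an odd integer. All rates lie in $[0,2]$, and
\[
f_0(x)=\tfrac12(x-1)^2-2x,\qquad f_j(x)=\tfrac1{2\eta}(x-1)^2-x .
\]
The optimum is $x^*=(1,1,1)$ with $\lambda^*=(1,1)$. Flows $1$ and $2$ answer exactly. Flow $0$ rounds its exact answer to the nearest multiple of $2\eta$, so its excess is at most $\eps=\eta^2/2$.

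The links tick alternately, starting with link $1$, and there is no delay. This schedule is not coherent, because $(1,-1)$ is elementary. Take $\mu=0$ and any $\alpha\le1$.

Put $y_1=\lambda_1-1$ and $y_2=1-\lambda_2$. Flow $0$ sends $1+\eta$ if $0<y_2-y_1<2\eta$, and $1-\eta$ if $0<y_1-y_2<2\eta$. In the first case, a tick of link $1$ applies to $y_1$ the increasing map
\[
\phi(y)=y+\alpha\eta(1-y).
\]
In the second case, a tick of link $2$ applies the same map to $y_2$.

Start next to the optimum, at $y_1=0$ and $y_2=\alpha\eta/2$. Then $y_1<y_2<\phi(y_1)$. By monotonicity, each tick carries the updated variable past the other, by less than $\alpha\eta$. So link $1$ always reads the rate rounded up, and link $2$ always reads it rounded down. Both $y_j$ tend to $1$, and
\[
\lambda^k\to(2,0),\qquad\bar x^k\to(1,\ 1-\eta,\ 1+\eta).
\]
The dual gap, the primal objective error and the average overload of link $2$ all tend to $\eta=\sqrt{2\eps}$, however small the step size is. For $\eta\approx10^{-3}$ the limiting gap is about $10^{-3}$. With memoryless clocks and a small step size, Theorem \ref{thm:poisson}a) bounds the limiting expected gap of the averaged prices by about $3\times10^{-6}$.

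\section{Conclusion}
Asynchrony changes the order of the error caused by inexact subproblems when links read different answers. Under the local traffic condition, the optimal accuracy is $\Theta(\eps)$ for coherent schedules and $\Theta(\sqrt\eps)$ for all other recurrent schedules. The fractional covering number gives the exact worst-case coefficient. A leak makes the free-running iteration optimal in order in the worst case. Without a leak, memoryless clocks are the only independent stationary ergodic clocks that prevent error accumulation.

Two questions remain. For an individual network our bounds on the leading coefficient differ by a factor $\sqrt2$. Also, for coherent schedules with $\rho>1$, we reach accuracy $\mathcal O(\eps)$ only by an exhaustive algorithm, and an efficient one would be useful.

\end{document}
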